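# TOWARDS OPTIMAL CALIBRATION MEMORY: WHEN EXACT CONFORMAL COVERAGE MEETS IRREVERSIBLE DELETION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A class-incremental learner must delete most of its calibration data before it knows which models the remainder will calibrate. Random deletion preserves conformal coverage, but with $m$ retained examples it leaves prediction-set instability of order $m^{-1/2}$. We determine how much can be gained by choosing which examples survive. We first show that the usual conformal quantile keeps its guarantee for all scores only if any $m-1$ retained examples are i.i.d. We then construct **BLOC** (**B**alanced deletion with **L**evel-**O**ffset **C**alibration), which has three components: (1) ***Memory Partition*** splits the data into independent blocks; (2) ***Balanced Deletion*** converts an arbitrary quantile summary into an unbiased deletion rule; and (3) ***Level-Offset Calibration*** recovers exact coverage from any such rule. BLOC has coverage exactly $1-\alpha$ for every distribution, future score and budget. Given a large enough initial pool, it attains, for any prescribed model family, every rate $m^{-\beta}$ with $\beta<1$ that any summary of size $m$ can attain. This includes summaries that have no coverage guarantee and are rebuilt from the full data at each budget. For cosine scores on the $d$-sphere, the optimal rate is $\Theta(m^{-1/2-1/(2d)})$.

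## 1 INTRODUCTION

In Class-Incremental Learning (CIL), each model update changes the scores of the old classes. Conformal Prediction (CP) can restore coverage after an update, provided that held-out examples of those classes are still available. Under a fixed memory, their number shrinks with every task.

Anonymous (2026) formulated this problem and showed that two calibrations with $m$ random examples disagree on class $c$ with probability asymptotic to $a_c/\sqrt m$. Their method, BACA, uses this law to decide *how many* examples each class keeps. It improves the constant in the total disagreement but leaves the exponent unchanged.

The learner can also decide *which* examples to keep. This raises two challenges: *(i)* how to guarantee coverage when selection has destroyed exchangeability and the future score is arbitrary, and *(ii)* how to select optimally when deletions are permanent and only examples can be rescored. One might expect both requirements to slow the achievable rate. We prove that neither does, at any polynomial rate slower than $1/m$. Our contributions are:

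- **A Barrier.** If the usual conformal quantile is to keep its usual guarantee, no selection rule improves the square-root law, even in its constant (Theorem 1).
- **An Exact Calibrator.** Any unbiased selection rule, run on $O(1/\alpha)$ independent blocks alongside a uniform subsample, supports coverage exactly $1-\alpha$. Dependence within a block is unrestricted. The rule's accuracy is preserved up to a constant factor and an additive $O(1/m)$ (Theorem 2).
- **Optimal Memory.** Our main result is that one irreversible, exactly valid procedure matches the polynomial rates of the best unconstrained summaries, simultaneously for any countable list of model families (Theorem 3). We identify the rate for cosine scores (Theorem 4).

## 2 RELATED WORK

**Class-Incremental Learning** commonly selects exemplars for replay (Rebuffi et al., 2017). Gao & Liu (2025) apply CP to continual learning. Shihab et al. (2026) recalibrate on i.i.d. buffers, with error of order $m^{-1/2}$. Anonymous (2026) introduced the irreversible calibration budget and the disagreement criterion used here.

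**Conformal Prediction** rests on the uniform rank of an exchangeable test point (Vovk et al., 2005). Extensions cover survey designs (Wieczorek, 2023) and independent draws within strata, the latter with a small coverage deficit (Bhattacharyya & Barber, 2024). Papamichalis et al. (2026) obtain replicable thresholds by accepting extra coverage. Data-dependent levels are used for a different purpose by Cherian et al. (2024).

The closest work to Theorem 2 uses control variates. Wang et al. (2026) reduce the asymptotic variance of coverage and bound the marginal coverage error by $O(m^{-1/2})$. Pournaderi (2026) obtains an efficient threshold under covariate shift but gives up the finite-sample guarantee. Both improve constants at the square-root scale. Our calibrator is exact and works below that scale. Its use of Bernstein polynomials and hypergeometric averages is borrowed from Bernoulli factories (Nacu & Peres, 2005).

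**Coresets and discrepancy** supply several tools. Random halving is standard (Agarwal et al., 2013; Karnin et al., 2016; Dwivedi & Mackey, 2024), and pairwise weight transfers appear in Deville & Tillé (1998). Subtracting two colorings with the same short description is Beck's (1981) partial coloring method. Wei & Yi (2013) and Huang & Yi (2014) relate discrepancy to the space and communication needed for range counting. Our reduction starts from a weaker object: a randomized summary that answers one quantile level, in expectation, for one score at a time.

## 3 PRELIMINARIES & PROBLEM SETUP

**CIL setting.** Fix a class with input law $P$, a level $\alpha\in(0,1/2]$, and $p=1-\alpha$. The class arrives with a pool of $n$ i.i.d. calibration inputs. Its budget $m\le n$ then decreases over time. Retained examples may carry weights, and deleted examples never return. A future model supplies a real score $s$. As in split CP, $s$ is independent of the pool unless stated otherwise, and we condition on it. All maps are measurable. We write $\mu g=\int g\,d\mu$ and store repeated inputs as distinct atoms.

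**Class-wise conformal calibration.** To handle ties, a threshold is a pair $\tau=(q,\xi)\in[-\infty,\infty]\times[0,1]$, ordered lexicographically. An input $x$ is accepted if $(s(x),U)\le\tau$, where $U$ is uniform on $[0,1]$. The acceptance probability and coverage are
$$\phi_\tau(x)=\mathbb I\{s(x)<q\}+\xi\,\mathbb I\{s(x)=q\},\qquad F(\tau)=P\phi_\tau .$$
For any probability measure $\mu$, the map $\tau\mapsto\mu\phi_\tau$ takes every value in $[0,1]$. Let $\phi_s^\mu$ be the acceptance function at the $p$-quantile, so that $\mu\phi_s^\mu=p$. Acceptance functions of one score are pointwise ordered, hence
$$\mu|\phi_\tau-\phi_{\tau'}|=|\mu\phi_\tau-\mu\phi_{\tau'}|. \tag{1}$$

A random threshold $\hat\tau$ has *exact coverage* if $\mathbb EF(\hat\tau)=p$. Its error is
$$\mathrm{Err}=\mathbb E|F(\hat\tau)-p|.$$

This error controls disagreement. Let $H(\tau)$ be the acceptance probability over the deployment population, in which our class has mass $\pi_c$. Two independent runs have disagreement $D_c=\mathbb E|H(\hat\tau^A)-H(\hat\tau^B)|$. Suppose that $|H(\tau)-H(\tau^*)|\le\kappa_c|F(\tau)-p|$ for all $\tau$, where $\tau^*$ is the true quantile. The regularity conditions of Anonymous (2026) imply this for some finite $\kappa_c$. Under exact coverage, Jensen's inequality and the triangle inequality give
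$$\pi_c\,\mathrm{Err}\le D_c\le2\kappa_c\,\mathrm{Err}. \tag{2}$$

We measure the drift between scores by $\delta(s,s')=P|\phi_s^P-\phi_{s'}^P|$. For a family $\mathcal S$ of scores, put $\delta(s,\mathcal S)=\inf_{s'\in\mathcal S}\delta(s,s')$.

**Problem setup: competing with every summary.** A *summary of size $b$* is an encoder and a decoder that share a random seed. The encoder sees a finitely supported probability measure $\mu$. It outputs a set of at most $b$ points of the support and $\lfloor b\rfloor$ arbitrary bits. Given this output and a score $s$, the decoder returns a threshold $\hat\tau$. Define the nonincreasing function
$$\varepsilon_{\mathcal S}(b)=\inf_{\text{summaries of size }b}\ \sup_{\mu,\ s\in\mathcal S}\ \mathbb E|\mu\phi_{\hat\tau}-p| .$$
These competitors know the distribution and have unlimited computation. They need not be valid, be nested across budgets, or work outside $\mathcal S$.

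An encoder can simulate a pool from $\mu$. Hence *every* calibration method that stores $b$ examples and $b$ bits has worst-case error at least $\varepsilon_{\mathcal S}(b)$. Uniform sampling shows that $\varepsilon_{\mathcal S}(b)=O(b^{-1/2})$.

## 4 THEORETICAL ANALYSIS OF CALIBRATION MEMORY

We ask whether the usual quantile permits selection, whether another calibrator does, and how accurate the result can be. Proofs are in Appendix B.

**Rigidity of the conformal quantile.** Consider any randomized rule that inspects the pool and retains $m$ of its points. List them in random order.

**Theorem 1 (Rigidity).** *Let $P$ be atomless and $1<k<m$. Suppose that the $k$-th smallest retained score has expected coverage at least $k/(m+1)$ for every score. Then any $m-1$ of the listed points are i.i.d. with law $P$. In particular, $\mathrm{Err}$ is within $2/m$ of its value under uniform retention.*

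Selection therefore requires either slack in the guarantee or a different calibrator.

**Exact coverage after selection.** Put $K=\lceil32/\alpha\rceil$. Our calibrator uses three kinds of objects, all mutually independent:

- a *ruler* $Z_1,\dots,Z_r$ of i.i.d. draws from $P$, with $r\ge K$;
- $K$ random probability measures $\mu_1,\dots,\mu_K$, the *correction blocks*;
- three further random probability measures, the *pilots*.

**Theorem 2 (Exact calibration from unbiased blocks).** *Let $\hat\tau$ be the threshold of Sec. 5.3.*

*(a) If $\mathbb E\mu_j=P$ for all $j\le K$, then $\mathbb EF(\hat\tau)=1-\alpha$ for every score.*

*(b) Suppose that, for a given score, each pilot and correction block $\mu$ satisfies*
$$\mathbb E\big(\mu\phi_\tau-F(\tau)\big)^2\le\epsilon^2+\epsilon|F(\tau)-p|\quad\text{for all }\tau. \tag{3}$$
*Then $\mathrm{Err}\le C_\alpha(\epsilon+1/r)$.*

Part (a) needs no concentration or stability assumption. In part (b), the ruler contributes only $1/r$, although its own sampling error has order $r^{-1/2}$.

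**Optimal memory under irreversibility.** The main theorem supplies blocks that compete with every summary.

**Theorem 3 (Universal optimality).** *Fix $\alpha$ and a countable list of score families. There is one irreversible deletion rule such that, for every $P$, every $1\le m\le n$ and every score $s$, BLOC retains at most $m$ examples and satisfies the following.*

*(a) Its coverage is exactly $1-\alpha$, and $\mathrm{Err}\le C_\alpha m^{-1/2}$.*

*(b) For every listed family $\mathcal S$ and every $\beta\in(0,1)$,*
$$\mathrm{Err}\le C\Bigg[\Big(\sum_{j\ge0}\varepsilon_{\mathcal S}(c\,2^jm)^2\Big)^{1/2}+\sqrt{\frac{\delta(s,\mathcal S)}m}+m^{-\beta}+n^{-1/2}\Bigg]. \tag{4}$$
*The constants $c,C>0$ depend only on $\alpha$, $\beta$ and the position of $\mathcal S$ in the list.*

*Coverage remains exact if the budgets and the score are chosen using the pilots.*

In particular, for every $\beta<1$,
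$$\varepsilon_{\mathcal S}(b)=O(b^{-\beta})\quad\Longrightarrow\quad \sup_{P,\ s\in\mathcal S}\mathrm{Err}=O(m^{-\beta}+n^{-1/2}).$$
By (2), disagreement decays at the same rate. The term $n^{-1/2}$ is the sampling error of the undeleted pool.

The converse holds at the level of exponents. With $n=m^2$, BLOC's weights take $O(m\log m)$ bits, so it is itself a summary of that size. Even when $\varepsilon_{\mathcal S}$ is not a power law, the first term of (4) is $O(\varepsilon_{\mathcal S}(cm)\sqrt{\log m}+1/m)$. To see this, use monotonicity when $2^j\le m$ and uniform sampling otherwise.

## 5 BLOC: BALANCED DELETION WITH LEVEL-OFFSET CALIBRATION

### 5.1 Memory Partition

For $m\ge16(K+3)$, let $N(m)$ be the largest power of two not exceeding $m/(2(K+3))$. Without inspecting the pool, split off a ruler of $\lfloor n/2\rfloor$ points and $K+3$ blocks of $N(n)$ equally weighted points. Discard the rest. At budget $m$, keep the first $r=\lfloor m/2\rfloor$ ruler points and at most $N(m)$ atoms of each block.

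For smaller budgets, keep only the $r$ ruler points and use their order statistic of rank $\lfloor(r+1)p+V\rfloor$, with $V$ uniform on $[0,1)$. This is ordinary randomized CP.

### 5.2 Balanced Deletion

Each block is processed separately, with its own randomness. To reduce a block $\mu$ from at most $N$ atoms to at most $N/2$, repeat the following *round at scale $N$* while more than $N/2$ atoms remain.

Fewer than $N/4$ atoms weigh more than $4/N$. We can therefore form $L=N/8$ disjoint pairs $(x_i,y_i)$ with
$$w_i:=\mu(y_i)\le\min\{\mu(x_i),\,4/N\}. \tag{5}$$
For $z\in\mathbb R^L$, define the signed measure
$$\Delta_z=\sum_iz_iw_i(\delta_{x_i}-\delta_{y_i}).$$
Replace $\mu$ by $\mu+\Delta_\chi$, where $\chi\in\{-1,0,1\}^L$ is the symmetric random vector of Appendix A. The result is a probability measure with conditional mean $\mu$.

Every entry $\chi_i=1$ deletes $y_i$, and there are at least $N/64$ such entries. So 32 rounds suffice at each scale.

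### 5.3 Level-Offset Calibration

Let $\tau_0$ be the median of the three pilots' $p$-quantiles. Attach independent uniform tie-breakers to the ruler, and put
$$T_i=(s(Z_i),U_i),\qquad B=\#\{i\le r:T_i\le\tau_0\},\qquad \hat u_j=\mu_j\phi_{\tau_0}.$$
Write $T_{(i)}$ for the order statistics, with $T_{(0)}=-\infty$ and $T_{(r+1)}=+\infty$.

The difference $B/r-\hat u_j$ estimates the ruler's sampling error, so we would like to add it to the conformal level. That level could leave $[0,1]$, and clipping it would introduce bias. We instead pass the two estimates through bounded functions with identical means.

Let $j_0-1$ be a mode of $\mathrm{Bin}(K-1,p)$, and let $\gamma^{-1}=K\Pr[\mathrm{Bin}(K-1,p)=j_0-1]$. Define
$$\Phi(y_1,\dots,y_K)=\gamma\Pr\Big[\sum_j\mathrm{Ber}(y_j)\ge j_0\Big],\qquad \Psi(i)=\gamma\Pr[\mathrm{Hyp}_i\ge j_0].$$
The Bernoulli variables are independent. The variable $\mathrm{Hyp}_i$ counts the marked balls in $K$ draws without replacement from $r+1$ balls, of which $i$ are marked. With an independent $V$ uniform on $[0,1)$, set
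$$\Lambda(i)=p+\Psi(i)-\Phi(\hat u_1,\dots,\hat u_K),\qquad k(i)=\lfloor(r+1)\Lambda(i)+V\rfloor,$$
$$\hat\tau=\operatorname{median}\big\{T_{(k(B))},\ \tau_0,\ T_{(k(B+1))}\big\}. \tag{6}$$

> **Algorithm 1: BLOC for one class**
>
> **Stage 1.** When the class arrives, partition its pool.
>
> **Stage 2.** When its budget falls to $m$, truncate the ruler and reduce each block to at most $N(m)$ atoms.
>
> **Stage 3.** After a model update, rescore the retained examples and return (6).

## 6 CONSEQUENCES FOR CONCRETE LEARNERS

### 6.1 Expanding Architectures

Suppose the sublevel sets of $\mathcal S$ have VC dimension at most $v$, where $v\ge2$. On $N$ points they have discrepancy $O_v(N^{1/2-1/(2v)})$ (Matoušek, 1995). Repeated halving then approximates any finitely supported measure on all these sets by a multiset of at most $b$ points, with error $O_v(b^{-1/2-1/(2v)})$. The same bound therefore holds for $\varepsilon_{\mathcal S}(b)$.

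By Theorem 3, one deletion rule attains this rate, with exact coverage, for countably many architectures at once. The learner need not know which of them it will grow into.

### 6.2 Cosine Scores

A *matching rule* halves an equally weighted block by pairing all its atoms and keeping one from each pair by an independent fair coin. It can replace Sec. 5.2 and needs no stored weights.

**Theorem 4 (Sharp memory law).** *Let $d\ge2$, and let $\mathcal S$ consist of the scores $x\mapsto-\langle\theta,x\rangle$, with $x,\theta$ on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$. For every $\alpha\in(0,1/2]$,*
$$\varepsilon_{\mathcal S}(b)=\Theta_{\alpha,d}\big(b^{-1/2-1/(2d)}\big).$$
*With a suitable matching rule, BLOC has exact coverage for every score and*
$$\mathrm{Err}\le C_{\alpha,d}\Big(m^{-1/2-1/(2d)}+\sqrt{\delta(s,\mathcal S)/m}+n^{-1/2}\Big).$$

### 6.3 Slow Drift and Budget Allocation

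The simplest matching rule sorts a block by the current score and pairs neighbors. Let $s_N$ be the score in use when the block is halved from size $N$. Appendix B.5 shows that coverage is exact and
$$\mathrm{Err}\le C_\alpha\Big[m^{-1}+n^{-1/2}+\Big(\sum_N\delta(s,s_N)/N\Big)^{1/2}\Big]. \tag{7}$$
Thus drift since earlier deletions is discounted geometrically.

For class-wise bounds $D_c\le A_cm_c^{-\beta}$, the interior allocation minimizing their sum is $m_c\propto A_c^{1/(1+\beta)}$. BACA's exponent $2/3$ is the case $\beta=1/2$. Estimating demands on the pilots preserves exact coverage.

## 7 CONCLUSION AND FUTURE WORK

The square-root law of calibration memory is forced by the usual conformal quantile and its guarantee. With a different calibrator, exact coverage and irreversible deletion are compatible with every achievable polynomial rate slower than $1/m$.

These results concern rates, and we report no experiments. The gains require $n\gg m$ and are small for high-dimensional families unless drift is slow. Our constants are too large for budgets of a few dozen examples per class. The universal rule also needs near-optimal encoders and exponential computation, whereas the sorting rule and the calibrator are efficient. An efficient universal rule, better constants, and sets nested across levels remain open.

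## AI USE STATEMENT

This manuscript, including its proofs, was produced by an AI system.

## A DETAILED ALGORITHMS

Fix a sequence $\mathcal S_{(1)},\mathcal S_{(2)},\dots$ that visits every listed family infinitely often. Put $\eta_j=\eta2^{-j}$, where $\eta\in(0,1)$ is small enough that
$$5\sum_{j\ge1}\eta_j\log(2e/\eta_j)\le1/1024 .$$

> **Algorithm 2: Balanced signs for a block $\mu$ and pairs satisfying (5)**
>
> If $N<2048$, draw independent fair signs $\chi_{2i-1}$, set $\chi_{2i}=-\chi_{2i-1}$, and return $\chi$. Otherwise:
>
> 1. Draw $X$ uniformly from $\{\pm1\}^L$. Let $W_0$ be the empty transcript.
> 2. For $j=1,\dots,N$:
>    - Put $R_{j-1}=X-\mathbb E[X\mid W_{j-1}]$ and $\mu^{(j)}=\mu+\frac14\Delta_{R_{j-1}}$.
>    - Take a fixed summary of size $\eta_jN$ whose worst-case error on $\mathcal S_{(j)}$ is within $1/N$ of optimal.
>    - Encode $\mu^{(j)}$ five times with fresh independent seeds. Append the seeds and outputs to $W_{j-1}$ to obtain $W_j$.
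> 3. Draw $X'$ as a conditionally independent copy of $X$ given $W_N$. Put $\chi=(X-X')/2$.
> 4. If $\chi$ has at least $L/8$ entries of each sign, return it. Otherwise restart.

Each coordinate of $R_{j-1}$ lies in $[-2,2]$. Hence $\mu^{(j)}$ is a probability measure and $\mu^{(j)}\ge\mu/2$.

Step 2 iterates because a quantile of $\mu^{(j)}$ reveals the perturbation only at a displaced threshold. Subtracting what the transcript already predicts reduces that displacement for the next encoding.

## B PROOFS

For random variables, $\|\cdot\|_2$ denotes the $L^2$ norm.

### B.1 Rigidity of the Conformal Quantile

Let $Z_1,\dots,Z_m$ be the retained points in random order. A union bound over index tuples shows that their law has a symmetric density $\rho\le n^m$ with respect to $P^m$.

**Randomized scores.** Let $(Q_x)$ be continuous distribution functions. We claim that the coverage hypothesis still holds when each retained point and the test point independently receive a score from their own $Q_x$.

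Partition the input space into $J$ cells of equal mass, and draw independent uniforms $\omega_1,\dots,\omega_J$. Apply the hypothesis to $s(x)=Q_x^{-1}(\omega_{\mathrm{cell}(x)})$ and average over $\omega$. When the $m+1$ points occupy distinct cells, their scores have the required conditional law. This fails with probability at most $n^m\binom{m+1}2/J$. Letting $J\to\infty$ proves the claim.

**Perturbation.** Suppose some marginal of order at most $m-1$ is not a power of $P$. Let $\ell$ be the least such order, and let $\rho_\ell$ be its density. The function $\rho_\ell-1$ is symmetric and nonzero, and it integrates to zero in each variable. By polarization, there is a bounded $g$ with $Pg=0$ such that
$$M_j:=\mathbb E\prod_{i\le j}g(Z_i)$$
vanishes for $1\le j<\ell$, while $M_\ell\ne0$.

Take $Q_x(t)=t+\lambda g(x)\psi(t)$ on $[0,1]$, where $\psi\ge0$ is a smooth bump supported in $(0,1)$ and $|\lambda|$ is small. The test score is then uniform. Put $A(t)=\Pr[\mathrm{Bin}(m,t)\le k-1]$.

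Given the retained points, the probability that at most $k-1$ of their scores lie below $t$ is symmetric and multi-affine in the values $Q_{Z_i}(t)$. It equals $A$ on the diagonal. Expanding around $(t,\dots,t)$ shows that the coverage is
$$\frac k{m+1}+\frac{\lambda^\ell M_\ell}{\ell!}\int_0^1\psi^\ell A^{(\ell)}\,dt+O(|\lambda|^{\ell+1}).$$
If $\ell$ is odd, a suitable bump and sign of $\lambda$ make the second term negative. If $\ell$ is even, it suffices that $A^{(\ell)}$ changes sign in $(0,1)$.

Now $A'$ is a nonzero multiple of $t^{k-1}(1-t)^{m-k}$. If a polynomial has all its roots in $[0,1]$ and at least two are distinct, then its derivative has all its roots in $[0,1]$, including a simple root in $(0,1)$. If that derivative has degree at least two, it again has two distinct roots. By induction, $A^{(\ell)}$ has a simple root in $(0,1)$ for $2\le\ell\le m-1$.

In both cases the coverage falls below $k/(m+1)$ for small $|\lambda|$, a contradiction.

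**The error.** The $k$-th of all $m$ scores lies between the $(k-1)$-th and $k$-th of the first $m-1$. Those $m-1$ points are i.i.d., so the expected coverage gap between the two bounds is $1/m$. The same sandwich holds under uniform retention, which gives the last assertion of Theorem 1. ∎

### B.2 Exact Calibration from Unbiased Blocks

**The level is feasible.** Put $x=K\alpha\ge32$. The variance of $\mathrm{Bin}(K-1,p)$ is at most $x$. By Chebyshev's inequality, some set of at most $4\sqrt x+1$ integers carries at least $3/4$ of its mass. Therefore
$$\gamma\le\alpha\,\frac{4(4\sqrt x+1)}{3x}\le\alpha .$$
Hence $\Lambda(i)\in[p-\alpha,p+\alpha]\subseteq[0,1]$, and $k(i)$ is nondecreasing with values in $\{0,\dots,r+1\}$. The polynomial $h(u)=\Phi(u,\dots,u)$ satisfies $h'(p)=1$, by the choice of $\gamma$.

**Proof of Theorem 2(a).** Condition on the pilots, and put $u=F(\tau_0)$. Let $T_{r+1}$ be the test score with its tie-breaker, and let
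$$B^*=\#\{i\le r+1:T_i\le\tau_0\}.$$
The $\hat u_j$ are independent with mean $u$, and $\Phi$ is multi-affine. Thus $\mathbb E\Phi(\hat u)=h(u)$. A random $K$-subset of $r+1$ i.i.d. indicators is again i.i.d., so $\mathbb E\Psi(B^*)=h(u)$. Consequently $\mathbb E\Lambda(B^*)=p$.

Consider the event that the rank of $T_{r+1}$ among all $r+1$ scores is at most $k(B^*)$.

- If $T_{r+1}\le\tau_0$, the event says that $T_{r+1}<T_{(k(B+1))}$.
- If $T_{r+1}>\tau_0$, it says that $T_{r+1}<T_{(k(B))}$.

Since $k(B)\le k(B+1)$, this event coincides almost surely with $\{T_{r+1}\le\hat\tau\}$.

The rank is uniform conditionally on the unordered scores, $\hat u$ and $V$. These determine $k(B^*)$. Hence
$$\mathbb EF(\hat\tau)=\frac{\mathbb Ek(B^*)}{r+1}=\mathbb E\Lambda(B^*)=p .\qquad∎$$

**Proof of Theorem 2(b).** Constants below depend only on $\alpha$.

*The pilots.* Suppose a pilot $\nu$ has a $p$-quantile with coverage above $p+x$. Choose a fixed $\tau$ with $F(\tau)=p+x$. Then $\nu\phi_\tau\le p$. By (3), this has probability at most $2\epsilon/x$ when $x\ge\epsilon$. The lower tail is identical.

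The median deviates only if two pilots deviate on the same side. So $\Pr[|u-p|>x]\le24\epsilon^2/x^2$ for $x\ge\epsilon$, and $\mathbb E|u-p|\le25\epsilon$. Applying (3) conditionally on $\tau_0$ gives $\mathbb E|\hat u_j-p|\le C\epsilon$.

*The rank offset.* Let $i\in\{B,B+1\}$ and $y=i/(r+1)$. Then
$$\Lambda(i)-y=[\Psi(i)-h(y)]+[h(y)-h(p)-(y-p)]-[\Phi(\hat u)-h(p)].$$
We bound the three brackets in absolute value.

- The first is at most $K^2/r$, by coupling draws with and without replacement.
- The second is at most $C(y-p)^2$, because $h'(p)=1$.
- The third is at most $\sum_j|\hat u_j-p|$.

Moreover,
$$\mathbb E(y-p)^2\le2\mathbb E(y-u)^2+2\mathbb E|u-p|\le C(1/r+\epsilon).$$
It follows that
$$\mathbb E|k(i)-B|\le C(1+r\epsilon). \tag{8}$$

*From ranks to coverage.* The variables $Y_l=F(T_l)$ are i.i.d. uniform. Condition on $u,B,\hat u,V$, which fixes $k=k(i)$. The ruler then consists of $B$ independent uniforms on $[0,u]$ and $r-B$ on $[u,1]$. Put $Y_{(0)}=0$ and $Y_{(r+1)}=1$.

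If $k\le B$, the conditional mean of $|Y_{(k)}-u|$ is
$$\frac{u(B+1-k)}{B+1}\le\frac{2(|k-B|+1)}r+u\,\mathbb I\{B<ur/2\}.$$
By Chebyshev's inequality, the last term has expectation at most $4/r$. If $k>B$, the conditional mean is $(1-u)(k-B)/(r-B+1)$, and the symmetric bound applies.

By (8), $\mathbb E|Y_{(k(i))}-u|\le C(\epsilon+1/r)$ for both values of $i$. Finally, $F(\hat\tau)$ is one of $u$, $Y_{(k(B))}$ and $Y_{(k(B+1))}$, and $\mathbb E|u-p|\le25\epsilon$. ∎

### B.3 From Quantile Summaries to Balanced Signs

**Lemma 1.** *Let $N\ge16$ be a power of two. Let $\mu$ have at most $N$ atoms, and take $L=N/8$ disjoint pairs satisfying (5). Algorithm 2 terminates almost surely and returns a symmetric $\chi$ such that:*

*(a) at least $L/8$ entries equal $1$;*

*(b) $\mathbb E\langle\chi,v\rangle^2\le2|v|^2$ for all $v\in\mathbb R^L$;*

*(c) for every listed $\mathcal S$, every $s\in\mathcal S$ and every $\beta\in(0,1)$,*
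$$\|\Delta_\chi\phi_s^\mu\|_2\le C\big(\varepsilon_{\mathcal S}(cN)+N^{-\beta}\big).$$
*Here $c,C$ depend only on $\beta$ and the position of $\mathcal S$ in the list.*

**Proof.** For $N<2048$, symmetry, (a) and (b) are immediate. Part (c) holds for any bounded range of $N$ by enlarging $C$. Assume $N\ge2048$, and first analyze a single trial.

*Step 1: a trial succeeds with probability at least $1/2$.* Condition on all seeds. An encoding in iteration $j$ has at most $(2e/\eta_j)^{\eta_jN}$ possible outputs. The transcript therefore partitions $\{\pm1\}^L$ into at most $e^{N/1024}=e^{L/128}$ cells. The vector $X'$ is uniform on the cell of $X$.

For two independent uniform sign vectors, Hoeffding's inequality bounds the failure probability by $q=2e^{-L/32}$. In our trial, a cell of mass $\pi$ contributes at most $\min\{\pi,q/\pi\}\le\sqrt q$ to the failure probability. Since $L\ge256$, the total is at most $\sqrt2e^{-L/128}<1/2$.

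Swapping $X$ and $X'$ preserves their joint law and the success event. The output is therefore symmetric, and (a) holds by construction. Conditioning on success at most doubles second moments, so
$$\mathbb E\langle\chi,v\rangle^2\le\tfrac12\mathbb E\langle X-X',v\rangle^2=\mathbb E\operatorname{Var}(\langle X,v\rangle\mid W_N)\le|v|^2. \tag{9}$$
Here and below, $X$ and $W_j$ refer to the unconditioned trial. This proves (b).

*Step 2: local oscillations.* Fix $s\in\mathcal S$, put $f=\phi_s^\mu$, and let $\lambda\in(0,1]$. Define the nonnegative convex function
$$\Omega(z)=\sup_\tau\big\{|\Delta_z(\phi_\tau-f)|-\lambda\,\mu|\phi_\tau-f|\big\}.$$
We claim that
$$\|\Omega(X)\|_2\le23/(\lambda N). \tag{10}$$

Consider thresholds above the $p$-quantile, and order the $x_i$ by increasing score. The vector $\big(w_i(\phi_\tau-f)(x_i)\big)_i$ is a convex combination of prefixes $(c_1,\dots,c_l,0,\dots,0)$, where $c_i=w_i(1-f(x_i))\in[0,4/N]$. For either sign, therefore,
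$$\sup_\tau\sum_iw_i(\phi_\tau-f)(x_i)(\pm X_i-\lambda)\le\max_{0\le l\le L}\sum_{i\le l}c_i(\pm X_i-\lambda).$$
The exponential of $\lambda N/2$ times these partial sums is a supermartingale. The maximum thus has tail at most $e^{-\lambda Nt/2}$ at $t$, and $L^2$ norm at most $\sqrt8/(\lambda N)$.

The same argument applies to the $y_i$. It also applies below the quantile, using decreasing order and $f$ in place of $1-f$. By (5),
$$\mu|\phi_\tau-f|\ge\sum_iw_i\big(|\phi_\tau-f|(x_i)+|\phi_\tau-f|(y_i)\big).$$
So $\Omega(X)$ is at most the sum of eight such maxima, which proves (10).

*Step 3: each visit to $\mathcal S$ contracts the residual.* Put
$$\sigma_j^2=\mathbb E(\Delta_{R_j}f)^2=\mathbb E\operatorname{Var}(\Delta_Xf\mid W_j).$$
This sequence is nonincreasing, and $\sigma_0\le1$. Suppose $\mathcal S_{(j)}=\mathcal S$. Write $R=R_{j-1}$ and $e=\varepsilon_{\mathcal S}(\eta_jN)+1/N$.

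Decode the five outputs at $s$. Let $\hat\phi$ be the acceptance function of the median threshold, and put $\zeta=\mu^{(j)}\hat\phi-p$. Given $X$ and $W_{j-1}$, the five errors are independent, each with mean absolute value at most $e$. Thus $\Pr[|\zeta|>t]\le10(e/t)^3$, and integration gives $\|\zeta\|_2\le4e$.

By the definition of $\mu^{(j)}$,
$$\Delta_Rf-4(p-\mu\hat\phi)=4\zeta-\Delta_R(\hat\phi-f).$$
The left side is $\Delta_Xf$ minus a function of $W_j$. Conditional expectation minimizes squared error, so
$$\sigma_j\le4\|\zeta\|_2+\|\Delta_R(\hat\phi-f)\|_2 . \tag{11}$$

Since $\mu\le2\mu^{(j)}$ and $\mu^{(j)}f=p+\frac14\Delta_Rf$, identity (1) gives
$$\mu|\hat\phi-f|\le2|\zeta|+\tfrac12|\Delta_Rf| .$$
The definition of $\Omega$ gives
$$|\Delta_R(\hat\phi-f)|\le2\lambda\,\mu|\hat\phi-f|+\Omega(X)+\Omega(\mathbb E[X\mid W_{j-1}]).$$
By Jensen's inequality, the last term also satisfies the bound (10). Substituting in (11) yields
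$$\sigma_j\le32e+\lambda\sigma_{j-1}+\frac{46}{\lambda N}. \tag{12}$$

*Step 4: iteration.* Take $\lambda=N^{\beta-1}$ and $J=\lceil\beta/(1-\beta)\rceil$. Let $j^*$ be the index of the $J$-th visit to $\mathcal S$, and put $c=\eta_{j^*}$. We may assume $N\ge j^*$. Apply (12) at these $J$ visits, and use monotonicity between them. Then
$$\sigma_N\le J\big(32\,\varepsilon_{\mathcal S}(cN)+78N^{-\beta}\big)+\lambda^J,\qquad\lambda^J\le N^{-\beta}.$$
By (9), $\|\Delta_\chi f\|_2\le\sigma_N$. This proves (c). ∎

### B.4 Error Accumulation under Irreversible Deletion

**Lemma 2.** *Start with the empirical measure of $N_0$ i.i.d. draws from $P$. Perform at most 32 rounds at each scale $N=N_0,N_0/2,\dots,2N_1$. Suppose each round replaces $\mu$ by a probability measure $\mu+\Delta$ and satisfies, conditionally on the past,*
$$\mathbb E\Delta g=0,\qquad \mathbb E(\Delta g)^2\le\frac{16\,\mu g^2}N,\qquad \mathbb E(\Delta\phi_{s_N}^\mu)^2\le e_N^2 \tag{13}$$
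*for all bounded $g$, where the scores $s_N$ and numbers $e_N$ are fixed. Then the final measure has mean $P$. For every score $s$, it satisfies (3) with*
$$\epsilon=C\Big[N_0^{-1/2}+N_1^{-1}+\Big(\sum_N\big(e_N^2+\delta(s,s_N)/N\big)\Big)^{1/2}\Big],$$
*where $C$ is absolute.*

**Proof.** Add null rounds so that each scale has exactly 32. Let $\bar\mu$ be the final measure. For every bounded $g$, the sequence $\mu g$ is a martingale with mean $Pg$. Since $\sum_N1/N\le1/N_1$, orthogonality of its increments gives
$$\operatorname{Var}(\bar\mu g)\le513\,Pg^2/N_1 . \tag{14}$$

Put $f=\phi_s^P$ and $\sigma=\|\bar\mu f-p\|_2$. Consider a round at scale $N$ with current measure $\mu$, and put $f'=\phi_{s_N}^P$. By (1),
$$\mu|f-\phi_{s_N}^\mu|\le\mu|f-f'|+|\mu f'-p|\le2\mu|f-f'|+|\mu f-p| .$$
By the martingale property, the right side has mean at most $2\delta(s,s_N)+\sigma$. Splitting $f$ into $\phi_{s_N}^\mu$ and a remainder bounded by one, we obtain from (13)
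$$\mathbb E(\Delta f)^2\le2e_N^2+\frac{32}N\big(2\delta(s,s_N)+\sigma\big).$$
Summing over rounds gives
$$\sigma^2\le\frac1{N_0}+\sum_N\Big(64e_N^2+\frac{2048\,\delta(s,s_N)}N\Big)+\frac{1024\,\sigma}{N_1}.$$
Solving this quadratic inequality bounds $\sigma$ by a constant times the bracket in the statement. Finally, (14) and (1), applied to $\phi_\tau-f$, give
$$\mathbb E\big(\bar\mu\phi_\tau-F(\tau)\big)^2\le2\sigma^2+1026\,|F(\tau)-p|/N_1 .\qquad∎$$

**Proof of Theorem 3.** For $m<16(K+3)$, ordinary randomized CP is exact, and the error bounds hold by enlarging the constants. Assume $m\ge16(K+3)$.

The rounds of Sec. 5.2 have mean zero by symmetry. By Lemma 1(b) and (5),
$$\mathbb E(\Delta_\chi g)^2\le2\sum_iw_i^2\big(g(x_i)-g(y_i)\big)^2\le16\,\mu g^2/N .$$
The blocks are independent and unbiased, so Theorem 2(a) gives exact coverage.

Suppose the budgets and score depend on the pilots and on data independent of the pool. Condition on those data, the pilots' initial points and the pilots' deletion randomness. This fixes the budgets and score, while the ruler and correction blocks retain the required properties. Coverage is again exact.

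For the error bounds, apply Lemma 2 with
$$N_0=N(n)\ge\frac n{4(K+3)},\qquad N_1=N(m)\ge\frac m{4(K+3)},$$
and then apply Theorem 2(b). For (a), take $s_N=s$ and $e_N^2=16/N$. For (b), take $s_N=s'\in\mathcal S$ at every scale, with $e_N$ from Lemma 1(c). Summing over the dyadic scales and taking the infimum over $s'$ gives (4). ∎

### B.5 Matching Rules and the Sharp Law for Cosine Scores

**Upper bounds.** A matching rule uses one round per scale and satisfies the first two conditions of (13). Suppose every sublevel set of $s_N$ separates at most $\kappa$ pairs. An acceptance function is a convex combination of two sublevel indicators, so the third condition holds with $e_N^2=\kappa/N^2$.

For neighbors in sorted order, $\kappa=1$. Lemma 2 and Theorem 2 then give exact coverage and (7).

For cosine scores, we use the low-crossing matching theorem (Chazelle & Welzl, 1989; in this form, Matoušek, 1999, Sec. 5.4):

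> Let $d>1$. Suppose any $l$ sets of a set system divide the ground set into $O(l^d)$ membership classes. Then any $N$ points, with $N$ even, have a perfect matching in which each set separates $O(N^{1-1/d})$ pairs.

Open and closed caps of $\mathbb S^d$ satisfy the hypothesis. So $e_N^2=O_d(N^{-1-1/d})$ for every reference score in $\mathcal S$. Lemma 2 and Theorem 2 give the claims about BLOC in Theorem 4.

This memory consists of $K+4$ multisets on at most $m$ points, whose multiplicities take $O_\alpha(m)$ bits. Simulating a pool of size $n=m^2$ therefore gives $\varepsilon_{\mathcal S}(b)=O(b^{-1/2-1/(2d)})$.

**Lower bound.** We combine Lemma 1 with the distance-energy method of Alexander (1990).

Let $N\ge16$ be a power of two, $L=N/8$ and $l=\lceil(2L)^{1/d}\rceil$. Choose distinct points $z_1,\dots,z_{2L}\in\{1,\dots,l\}^d$. Put $\bar z_i=(z_i,1)/|(z_i,1)|$ and $o=(0,\dots,0,1)$. Define $\mu$ by assigning:

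- mass $w=\alpha/N$ to each $\bar z_i$ and each $-\bar z_i$;
- mass $p-\alpha/4$ to $o$;
- mass $3\alpha/4$ to $-o$.

Every hemisphere that contains $o$ and has no atom on its boundary has mass exactly $p$. Its indicator therefore agrees on the support with $\phi_s^\mu$ for some $s\in\mathcal S$.

Pair the points $\bar z_i$ arbitrarily, and apply Lemma 1 to the single family $\mathcal S$. Write $\Delta_\chi=w\sum_iu_i\delta_{\bar z_i}$. Always $\sum_iu_i=0$ and $\sum_iu_i^2\ge L/4$.

Draw $\omega$ uniformly from $\mathbb S^{d-1}$ and $t$ uniformly from $[-l\sqrt d,l\sqrt d]$. Of the two hemispheres with normal $\pm(\omega,-t)$, choose the one containing $o$, and let $f$ be its indicator. It separates $\bar z_i$ from $\bar z_j$ with probability $c_d|z_i-z_j|/l$. Since $\sum_iu_i=0$,
$$\mathbb E_{\omega,t}(\Delta_\chi f)^2=-\frac{c_dw^2}{2l}\sum_{i,j}u_iu_j|z_i-z_j| .$$

The identity $|z|=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-v|z|^2})v^{-3/2}\,dv$ gives
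$$-\sum_{i,j}u_iu_j|z_i-z_j|=\frac1{2\sqrt\pi}\int_0^\infty\Big(\sum_{i,j}u_iu_je^{-v|z_i-z_j|^2}\Big)v^{-3/2}\,dv .$$
The inner sum is nonnegative because Gaussian kernels are positive semidefinite. For $v\ge v_0(d)$, we have $\sum_{z\in\mathbb Z^d\setminus\{0\}}e^{-v|z|^2}\le1/2$. On that range, diagonal dominance makes the inner sum at least $\frac12\sum_iu_i^2$.

Averaging over $\chi$, we conclude that
$$\sup_{s\in\mathcal S}\|\Delta_\chi\phi_s^\mu\|_2^2\ge c'_d\,w^2L/l\ge c_{\alpha,d}\,N^{-1-1/d}.$$
Now apply Lemma 1(c) with a fixed $\beta\in(\frac12+\frac1{2d},1)$. The term $N^{-\beta}$ is negligible, so $\varepsilon_{\mathcal S}(cN)\ge c'N^{-1/2-1/(2d)}$ for all large powers of two $N$. Monotonicity extends this bound to all $b\ge1$, which proves Theorem 4. ∎
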